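# Debiasing Newton's method in a fixed number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bi-Lipschitz map $h$ of $\mathbb R^d$ with Lipschitz Jacobian, where the constants are known and the root lies in a known ball. Count as one step an exact evaluation of $h$ and its Jacobian at one point. McLeish's method turns Newton's iteration into an unbiased estimator of the root by taking a random, unbounded number of steps. We show that a fixed number $n$ of steps is enough for exact unbiasedness, and that for $n\ge2$ the variance can be made finite for all such $h$ if and only if $d<3\cdot2^{n-1}$. The necessity holds for all adaptive randomized estimators, and we find the corresponding threshold for every moment. When the ball has small radius $\varepsilon$ and $d$ is below the threshold, our estimator has standard error $O(\varepsilon^{3\cdot2^{n-2}})$, against an error $O(\varepsilon^{2^n})$ for Newton's method. This exponent is best possible when $d>2^{n-1}$.

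**Keywords and phrases:** Monte Carlo simulation, unbiased estimates, Newton's method, root finding, oracle complexity

## 1. Introduction

Suppose $X_j$, $j=0,1,2,\dots$, are approximations converging to $x_\infty$, and put $\nabla X_j=X_j-X_{j-1}$. McLeish (2011) removes their bias by forming

$$X_0+\sum_{j\ge1}F_j\nabla X_j, \tag{1}$$

where the random weights $F_j$ have mean one and only finitely many are nonzero. His first example is Newton's iteration from a random starting value, with $F_j=\mathbf 1(N\ge j)/P(N\ge j)$. Every term must have a chance of being reached, so the number $N$ of steps is unbounded.

The same is true of the estimators of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Asi et al. (2021), who estimate a minimizer from stochastic gradients, cap the number of steps and accept a small bias. It is also well known that a deadline can itself bias a simulation (Glynn and Heidelberger, 1990).

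We ask whether the unbounded $N$ in McLeish's example is needed. Can a root be estimated without any bias in a number of steps fixed in advance, and if so, how many steps does it take?

Fix $d\ge1$, $\Lambda>1$ and $\varepsilon>0$. Let $\mathcal H_\varepsilon$ be the class of $C^1$ bijections $h:\mathbb R^d\to\mathbb R^d$ such that

$$\|Dh(u)\|\le\Lambda,\qquad \|Dh(u)^{-1}\|\le\Lambda,\qquad \|Dh(u)-Dh(v)\|\le|u-v|,$$

and whose root $x_\infty=h^{-1}(0)$ satisfies $|x_\infty|\le\varepsilon$. Any other Lipschitz constant for $Dh$ can be reduced to 1 by a change of scale. By Taylor's formula, the Newton map $\mathcal N(u)=u-Dh(u)^{-1}h(u)$ satisfies

$$\Lambda|\mathcal N(u)-x_\infty|\le(\Lambda|u-x_\infty|)^2. \tag{2}$$

An *$n$-step estimator* chooses points $U_1,\dots,U_n$ and observes $(h(U_i),Dh(U_i))$ at each. Each point, and the output $Y\in\mathbb R^d$, is a measurable function of a random seed and the earlier observations. The estimator is *unbiased* if $E|Y|<\infty$ and $EY=x_\infty$ for every $h\in\mathcal H_\varepsilon$. Put

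$$\kappa_1=1,\qquad \kappa_n=3\cdot2^{n-2}\quad(n\ge2).$$

**Theorem 1.** *Unbiased $n$-step estimators exist for all $d$ and $n$. For $1<p<\infty$, there is one with $E|Y|^p<\infty$ for every $h\in\mathcal H_\varepsilon$ if and only if*

$$d\,(1-1/p)<\kappa_n .$$

*There is one which is bounded for every $h\in\mathcal H_\varepsilon$ if and only if $d\le\kappa_n$. When these conditions hold, the bounds can be made uniform over $\mathcal H_\varepsilon$.*

Thus in dimension $d\ge3$, the least number of steps giving an unbiased estimator with finite variance is exactly $\lfloor\log_2(d/3)\rfloor+2$.

The second result concerns accuracy. Write $e(Y)=\sup_{h\in\mathcal H_\varepsilon}(E|Y-x_\infty|^2)^{1/2}$.

**Theorem 2.** *Let $n\ge2$ and $d<3\cdot2^{n-1}$.*

*(a) There are $C,\varepsilon_0>0$, depending only on $\Lambda$, such that for $\varepsilon\le\varepsilon_0$ some unbiased $n$-step estimator has $e(Y)\le(C\varepsilon)^{\kappa_n}$.*

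*(b) There is $c=c(d,n,\Lambda)>0$ such that for $\varepsilon\le1$ every unbiased $n$-step estimator has $e(Y)\ge c\,\varepsilon^{\kappa_n}$ if $d>2^{n-1}$, and $e(Y)\ge c\,\varepsilon^{2^n-d/2}$ if $d<2^{n-1}$.*

The idea is that the random starting value can do the work of $N$. A start which happens to fall near the root reaches late terms of (1) at no extra cost. Its probability can be compensated exactly, although the root is unknown.

The following count explains the threshold. A start within $s$ of the root has probability of order $s^d$, and it brings the last point within $t=s^{2^{n-1}}$. The preceding point gives the Jacobian there to accuracy $\sqrt t$. The last evaluation can then estimate an increment with error $t^{3/2}=s^{\kappa_n}$, which contributes $s^{2\kappa_n-d}$ to the variance.

Several ingredients are classical. Lemma 3 is a form of Sobolev's integral representation, and its kernel is the one in the Kronecker–Picard integral for roots. The Jacobian weights are those of the Kac–Rice formula, which Feliu and Sadeghimanesh (2022) evaluate by Monte Carlo in order to count solutions. The lower bound uses a random input, as is usual for randomized algorithms, and a comparison of two distributions in the manner of Barankin (1949) and Chapman and Robbins (1951).

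Known oracle lower bounds for Newton-type methods, such as those of Arjevani, Shamir and Shiff (2019), concern the number of steps needed for a prescribed accuracy. Theorem 1 prescribes no accuracy. We know of no earlier result on the number of steps required by unbiasedness in this problem.

## 2. The debiased Newton iteration and its variance

In this section $C$ denotes constants depending only on $\Lambda$. Let $\Theta$ be uniform on the unit sphere and let $\omega$ be the area of the sphere, with $\omega=2$ when $d=1$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(y)=1$ for $|y|\le\frac12$, $\chi(y)=0$ for $|y|\ge1$, and $|\nabla\chi|\le4$. For a $C^1$ diffeomorphism $k$ of $\mathbb R^d$ define

$$V_k(u)=\frac{|\det Dk(u)|}{\omega|k(u)|^d}\,Dk(u)^{-1}k(u).$$

**Lemma 3.** *For any $C^1$ map $f:\mathbb R^d\to\mathbb R^d$ and $0\le v_1<v_2$,*

$$Ef(k^{-1}(v_2\Theta))-Ef(k^{-1}(v_1\Theta))=\int_{v_1<|k(u)|\le v_2}Df(u)V_k(u)\,du .$$

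*Proof.* The left side is $\int_{v_1}^{v_2}E[D(f\circ k^{-1})(v\Theta)\Theta]\,dv$. By polar coordinates this equals

$$\int_{v_1<|y|\le v_2}\frac{D(f\circ k^{-1})(y)\,y}{\omega|y|^d}\,dy .$$

Substitute $y=k(u)$. ∎

We shall apply (1) to the spherical means $m(v)=Eh^{-1}(v\Theta)$. The function $m$ is $\Lambda$-Lipschitz and $m(0)=x_\infty$.

**The weights.** Draw $U_1$ uniformly from $\{|u|\le2\varepsilon\}$. This ball contains $\{|h|\le b\}$, where $b=\varepsilon/\Lambda$. Set $J=j\ge1$ if $2^{-j}b<|h(U_1)|\le2^{1-j}b$, and $J=0$ if $|h(U_1)|>b$. Define

$$F_j=\frac{(2\Lambda)^d\,2^{jd}}{2^d-1}\,|\det Dh(U_1)|\,\mathbf 1(J=j),\qquad j\ge1 .$$

The substitution $y=h(u)$ shows that $EF_j=1$ for every $h\in\mathcal H_\varepsilon$. Since $|u-x_\infty|\le\Lambda|h(u)|$, we also have

$$F_j\le C^d2^{jd},\qquad P(J=j)\le2^{-jd},\qquad |U_1-x_\infty|\le3\varepsilon2^{-J}. \tag{3}$$

Every estimator in this section will satisfy

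$$|Y-x_\infty|\le K\max\big(1,2^{J(d-\kappa_n)}\big) \tag{4}$$

with $K$ independent of $h$. By (3), this implies

$$E|Y-x_\infty|^p\le K^p\Big(1+\sum_{j\ge1}2^{j(p(d-\kappa_n)-d)}\Big). \tag{5}$$

The series converges when $d(1-1/p)<\kappa_n$, and so always when $p=1$. Also $Y$ is bounded when $d\le\kappa_n$. The positive assertions of Theorem 1 therefore follow once we have an unbiased estimator satisfying (4).

**The sequence.** Suppose first that $n\ge2$ and $\varepsilon\le\varepsilon_0=1/(1080\Lambda^4)$. Put

$$r_j=(3\Lambda\varepsilon2^{-j})^{2^{n-2}},\qquad t_j=r_j^2,\qquad T_j=16\Lambda^2t_j,\qquad X_j=m(t_j).$$

Let $U_2,\dots,U_{n-1}$ be the Newton iterates of $U_1$, and set

$$z=\mathcal N(U_{n-1}),\qquad A=Dh(U_{n-1})^{-1},\qquad f(u)=u-Ah(u).$$

By (2) and (3), $|U_{n-1}-x_\infty|\le r_J$ and $|z-x_\infty|\le t_J$. Hence, for $i\le J$ and $|u-z|\le T_i$,

$$\|Dh(u)-A^{-1}\|\le\eta_i,\qquad \|Df(u)\|\le\Lambda\eta_i,\qquad\text{where }\eta_i=T_i+t_i+r_i . \tag{6}$$

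Our choice of $\varepsilon_0$ gives $\eta_i\le18\Lambda^2r_i$ and $\eta_0\le1/(20\Lambda)$.

We now work with $U_1$ fixed. Since $E\Theta=0$, we have $Ef(h^{-1}(v\Theta))=m(v)$ whatever $A$ is. Lemma 3 therefore gives

$$\nabla X_j=\int Df\,W_j\,du,\qquad W_j=-V_h\,\mathbf 1(t_j<|h|\le t_{j-1}),\quad j\ge1. \tag{7}$$

We need a similar formula for $X_0$. Let $\ell(u)=A^{-1}(u-z)$ and

$$\tilde h(u)=\ell(u)+\chi\big((u-z)/T_0\big)\,\big(h(u)-\ell(u)\big).$$

For $|u-z|\le T_0$, (6) gives $|h(u)-\ell(u)|\le\Lambda t_0+T_0\eta_0$. Consequently

$$\|D\tilde h-A^{-1}\|\le5\eta_0+\frac1{4\Lambda}\le\frac1{2\Lambda}$$

everywhere. Thus $\tilde h$ is a diffeomorphism, and its Jacobian and inverse Jacobian have norm at most $2\Lambda$.

The set $\{|h|\le t_0\}$ lies within $(\Lambda+1)t_0\le T_0/2$ of $z$, so $\tilde h^{-1}=h^{-1}$ on $\{|y|\le t_0\}$. Similarly $\tilde h^{-1}=\ell^{-1}$ on $\{|y|\ge\Lambda T_0\}$. Apply Lemma 3 to $\ell$ between the radii $0$ and $\Lambda T_0$, apply it to $\tilde h$ between $t_0$ and $\Lambda T_0$, and subtract. The result is

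$$X_0-f(z)=\int Df\,W_0\,du,\qquad W_0=V_\ell-V_{\tilde h}\,\mathbf 1(|\tilde h|>t_0). \tag{8}$$

The field $W_0$ vanishes for $|u-z|>T_0$. When $J\ge1$, the field $W_J$ vanishes for $|u-z|>T_{J-1}$. Each can be computed at $u$ from one new observation $(h(u),Dh(u))$. Wherever a term $V_k$ occurs in $W_0$ or $W_J$, with $k=\ell$, $\tilde h$ or $h$, we have $|u-z|\le3\Lambda|k(u)|$. It follows that

$$\omega|u-z|^{d-1}\big(|W_0(u)|+|W_J(u)|\big)\le C^d. \tag{9}$$

**The last step.** Toss a fair coin and set

$$(T,G)=\begin{cases}(T_0,\;2W_0)&\text{on heads},\\ (T_{J-1},\;2F_JW_J)&\text{on tails, if }J\ge1,\\ (T_0,\;0)&\text{on tails, if }J=0.\end{cases}$$

Draw $R$ uniformly from $[0,T]$ and an independent direction $\Theta$. Make the last evaluation at $U_n=z+R\Theta$, and return

$$Y=f(U_n)-(T-R)\,Df(U_n)\Theta+T\omega R^{d-1}Df(U_n)G(U_n). \tag{10}$$

Condition on $U_1$ and the coin. For each direction $\Theta$, the first two terms of (10) equal $-\frac{d}{dR}[(T-R)f(z+R\Theta)]$, so their mean is $f(z)$. The density of $U_n$ is $1/(T\omega|u-z|^{d-1})$ on a ball containing the support of $G$, so the third term has mean $\int Df\,G\,du$. Averaging over the coin and using (7) and (8), we obtain

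$$E(Y\mid U_1)=X_0+\sum_{j\ge1}F_j\nabla X_j . \tag{11}$$

To bound $Y$, write $T=T_i$, so that $i\le J$. The ball $\{|u-z|\le T_i\}$ contains $x_\infty=f(x_\infty)$. By (6) and (9), $|Y-x_\infty|$ is at most $C^dr_0^3$ in the first and third cases, and at most $C^d(1+F_J)r_{J-1}^3$ in the second. Since $r_j^3=(3\Lambda\varepsilon2^{-j})^{\kappa_n}$, this proves (4) with

$$K=C^d(6\Lambda\varepsilon)^{\kappa_n}.$$

In particular $Y$ is integrable. As $\sum_j|\nabla X_j|\le\Lambda t_0$ and $EF_j=1$, equation (11) gives $EY=x_\infty$.

If $d<2\kappa_n$, the series in (5) with $p=2$ is at most 1, and $C^d\le(C^2)^{\kappa_n}$. This proves Theorem 2(a).

**The remaining cases.** Suppose $n\ge2$ and $\varepsilon>\varepsilon_0$. The field $W_0$ may no longer be available, so we estimate $X_0$ more crudely. Take $k=h$ and $f$ the identity in Lemma 3, put $v_2=t_0$, and average over $v_1$ with density $d\,v_1^{d-1}/t_0^d$. This gives

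$$X_0=\frac1{\omega t_0^d}\int_{|h|\le t_0}|\det Dh(u)|\,\big(d\,u+Dh(u)^{-1}h(u)\big)\,du .$$

The integrand is bounded, so one uniform point in $\{|u|\le\varepsilon+\Lambda t_0\}$ yields a bounded unbiased estimate of $X_0$. On heads, spend the last step on this estimate and return twice its value. On tails, proceed as before but return only the third term of (10). Then (11) still holds. So does (4), with $K$ depending on $d,n,\Lambda,\varepsilon$, because $\eta_i/r_i$ is bounded.

Finally let $n=1$. Take $k=h$ and $f$ the identity in Lemma 3, put $v_1=0$, and average over $v_2$ with density $d\,v_2^{d-1}/b^d$. This shows that

$$Y=(2\Lambda)^d|\det Dh|\,\mathbf 1(|h|\le b)\Big[U_1-\frac1d\Big(\frac{b^d}{|h|^d}-1\Big)(Dh)^{-1}h\Big],$$

with $h$ and $Dh$ evaluated at $U_1$, is unbiased. It is bounded by a constant times $2^{J(d-1)}$, which gives (4).

**Note.** If $N$ is allowed to be unbounded, there is no threshold in $d$. For $\Lambda\varepsilon<1$, (2) shows that McLeish's estimator, started at 0 with a geometric $N$, is bounded in every dimension. The obstruction in the next section is due to the cap on the number of steps.

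## 3. The number of steps that is necessary

Fix an unbiased $n$-step estimator, with seed $\zeta$. Fix $1<p<\infty$ and put $q=p/(p-1)$. Since $\mathcal H_\varepsilon$ increases with $\varepsilon$, we may assume $\varepsilon\le1$. Constants $C,c>0$ now depend only on $d,n,p,\Lambda$. We take $h$ to be random and independent of $\zeta$, and expectations are over both.

**A random equation.** Let $s_l=8^{-l}\sqrt\varepsilon$ and $B_l=\{|y|<s_l\}$. Let $\xi_l=(a_l,M_l)\in\mathbb R^d\times\mathbb R^{d\times d}$, $l\ge1$, be independent with density $\psi^q$. Here $\psi\ge0$ is Lipschitz, even in $a$, and supported in $\{|a|\le\delta,\ \|M\|\le\delta\}$. Define

$$\alpha_l(y)=y+s_l^2a_l+s_lM_ly,\qquad k_l(y)=y+\chi(y/s_l)\big(\alpha_l(y)-y\big),$$

$$\beta_l=\alpha_l\circ\dots\circ\alpha_1,\qquad h_l=k_l\circ\dots\circ k_1,\qquad \Omega_l=h_{l-1}^{-1}(B_l),$$

where $\beta_0$ and $h_0$ are the identity.

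**Lemma 4.** *If $\delta=\delta(d,\Lambda)$ is small enough, the following hold for every sequence $(\xi_l)$ in the support.*

*(i) The limit $h=\lim h_l$ exists and belongs to $\mathcal H_\varepsilon$. For any composition of consecutive maps $\alpha_l$, the linear part and its inverse are within $\frac12$ of $I$.*

*(ii) The open sets $\Omega_l$ decrease. On $B_l$ we have $h_{l-1}^{-1}=\beta_{l-1}^{-1}$, and $h(\Omega_l)\subset B_l$.*

*(iii) Outside $\Omega_{l+1}$ we have $h=h_l$ and $Dh=Dh_l$.*

*Proof.* Direct calculation gives

$$|k_l(y)-y|\le2\delta s_l^2,\qquad \|Dk_l-I\|\le9\delta s_l,\qquad \|D^2k_l\|=O(\delta).$$

Thus $k_l$ is a diffeomorphism which maps $B_l$ onto itself and agrees with the identity to first order outside $B_l$. As $\sum_{l\ge1}s_l\le1$, both $h_l$ and $Dh_l$ converge uniformly, and $\|Dh_l-I\|=O(\delta)$. The linear parts in (i) are bounded in the same way. Assertion (iii) and the inclusion $h(\Omega_l)\subset B_l$ follow.

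For $\delta\le1/32$, the map $k_l$ moves points by at most $s_l/16$. Hence $k_l^{-1}(B_{l+1})\subset\frac14B_l$, where $k_l=\alpha_l$. The rest of (ii) follows by induction.

To bound second derivatives at $u$, let $i\le l$ be the first index, if there is one, with $|h_{i-1}(u)|\ge s_i/2$. The factors of $h_l$ before $k_i$ are locally affine. Those after it are locally the identity, because $|h_i(u)|>s_{i+1}$. So at most one factor is nonlinear, and $\|D^2h_l(u)\|=O(\delta)$ uniformly in $l$. Finally, $|x_\infty|\le2\delta\sum_{l\ge1}s_l^2\le\varepsilon$. ∎

**How close the estimator can get.** Let $L_i$ be the supremum of those $l$ for which $\Omega_l$ contains one of $U_1,\dots,U_i$. Take $L_i=0$ if there is none, and $L_0=0$. Put $\sigma_i=s_{L_i}$, with $s_\infty=0$.

By Lemma 4(iii), the runs on $h$ and on $h_l$ coincide until a point is chosen in $\Omega_{l+1}$. So the event $\{L_i=l\}$ is determined by $\zeta,\xi_1,\dots,\xi_l$. On this event, the same variables determine the first $i$ observations and the next point.

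Suppose $l\le j-2$, and put $s=s_{l+1}$. Fix a point $u$ and all the variables $\xi_i$ except $\xi_{l+1}=(a,M)$. The pair

$$w=(y,S)=(\beta_{j-1}(u),D\beta_{j-1})$$

is then an invertible affine function of $(a,M)$. Indeed, write $\pi=\alpha_{j-1}\circ\dots\circ\alpha_{l+2}$, which is the identity if $l=j-2$. Then

$$M=\frac{(D\pi)^{-1}S(D\beta_l)^{-1}-I}{s},\qquad a=\frac{\pi^{-1}(y)-(I+sM)\beta_l(u)}{s^2}. \tag{12}$$

We have $u\in\Omega_j$ exactly when $|y|<s_j$. For each $M$, this confines $a$ to a ball of radius $Cs_j/s^2$. Therefore

$$\operatorname{vol}\{\xi_{l+1}\in\operatorname{supp}\psi:\ u\in\Omega_j\}\le C\min(1,s_j/s_l^2)^d. \tag{13}$$

We shall also use the following fact, obtained by summing over the events $2^{k-1}v<\sigma\le2^kv$, $k\in\mathbb Z$. If $P(\sigma\le v)\le Kv^\gamma$ for all $v>0$, and $0\le\theta<\gamma<\theta'$, then

$$E\min\{(v/\sigma)^\theta,(v/\sigma)^{\theta'}\}\le C_{\theta,\gamma,\theta'}\,Kv^\gamma . \tag{14}$$

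**Lemma 5.** *For $1\le i\le n$ and $v>0$, we have $P(\sigma_i\le v)\le C\varepsilon^{-d}v^{d/2^{i-1}}$.*

*Proof.* We claim that

$$P(\sigma_{i+1}\le v)\le C\,E\min(1,v/\sigma_i^2)^d.$$

It suffices to take $v=s_j$. On each event $\{L_i=l\}$ with $l\le j-2$, apply (13) to $u=U_{i+1}$ and use the boundedness of $\psi$. On $\{L_i\ge j-1\}$, the minimum is at least $1/8$. This proves the claim.

Since $\sigma_0^2=\varepsilon$, the lemma holds for $i=1$. It follows in general by induction, using (14) at $\sqrt v$ with $\theta=0$ and $\theta'=2d$. ∎

**What the last observation reveals.** Changing $\xi_j$ moves the root by an amount of order $s_j^2$, and an unbiased estimator must respond to this. The next lemma says that a single observation in $\Omega_j$ carries little information about the change, because a small change in a coarser, still unobserved $\xi_{l+1}$ has the same effect on that observation.

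**Lemma 6.** *Let $j\ge2$, $t=s_j$, $H=\{L_n\ge j\}$, and*

$$\Delta=E\big[\min(1,t/\sigma_{n-1})^q\,\min(1,t/\sigma_{n-1}^2)^d\big].$$

*There is $c>0$ such that, if $P(H)\le c$, then*

$$\|(Y-x_\infty)\mathbf 1_H\|_p\ge c\,t^2\Delta^{-1/q}.$$

*Proof.* We may assume that the left side is finite. Use primes for the run with the same seed and with $a_j$ replaced by $-a_j$. The two runs have the same distribution. They agree until a point is chosen in $\Omega_j$, so $H'=H$, and they agree throughout if $H$ fails.

Write $h=\bar k\circ h_j$, where $\bar k$ depends only on $\xi_{j+1},\xi_{j+2},\dots$. The root of $\bar k$ lies in $B_{j+1}$, so $x_\infty=\beta_j^{-1}(\bar k^{-1}(0))$ by Lemma 4(ii). Since $\beta_j'=\beta_j-2t^2a_j$, we get

$$x_\infty'-x_\infty=2t^2(D\beta_j)^{-1}a_j,\qquad \langle a_j,x_\infty'-x_\infty\rangle\ge t^2|a_j|^2 .$$

Let $\hat x=\mathcal N(U_i)$, where $i$ is the first index minimizing $|h(U_i)|$, and put $Z=Y-\hat x$. On $H$ this minimum is less than $t$. So (2) gives $|\hat x-x_\infty|\le Ct^2$ there, and hence $|\hat x'-\hat x|\le Ct^2$. Unbiasedness for each fixed $h$ and $h'$ now yields

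$$E\langle a_j,(Z'-Z)\mathbf 1_H\rangle\ge t^2E|a_j|^2-Ct^2P(H). \tag{15}$$

We shall show that

$$E\langle a_j,(Z'-Z)\mathbf 1_H\rangle\le C\|Z\mathbf 1_H\|_p\,\Delta^{1/q}. \tag{16}$$

The lemma follows from (15) and (16), because $\Delta\le1$ and

$$\|Z\mathbf 1_H\|_p\le\|(Y-x_\infty)\mathbf 1_H\|_p+Ct^2P(H)^{1/p}.$$

The event $\{L_{n-1}\ge j-1\}$ has probability at most $C\Delta$. By Hölder's inequality, its contribution to (16) has the required size.

Now consider $\{L_{n-1}=l\}$ with $l\le j-2$. Let $E_*$ denote expectation conditional on $\zeta$ and on all $\xi_i$ with $i\ne l+1$. This conditioning fixes $a_j$, the first $n-1$ observations and the point $u=U_n$. If $u\notin\Omega_{l+1}$ then $H$ fails, so we may assume $|\beta_l(u)|<s=s_{l+1}$.

With $w=(y,S)$ as in (12), the event $H$ is $\{w\in\mathcal D\}$, where $\mathcal D=B_j\times\mathbb R^{d\times d}$. The conditional density of $w$ is $\varphi^q$, where

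$$\varphi(w)=\lambda^{1/q}\psi(a,M)$$

and $\lambda$ is the absolute value of the constant Jacobian determinant of (12).

On $H$ we have $h=\bar k\circ k_j\circ\beta_{j-1}$ near $u$. So the last observation is a fixed function of

$$\Gamma(w)=(k_j(y),Dk_j(y)S).$$

Thus $Z=\Phi(\Gamma(w))$ and $Z'=\Phi(\Gamma'(w))$ on $H$, for one measurable function $\Phi$.

The map $\Psi=(\Gamma')^{-1}\circ\Gamma$ is a diffeomorphism of $\mathcal D$. With $\tau=(k_j')^{-1}\circ k_j$, it satisfies

$$\Psi(y,S)=(\tau(y),D\tau(y)S),\qquad |\tau(y)-y|\le Ct^2,\qquad \|D\tau-I\|\le Ct .$$

Its Jacobian determinant is $\rho=(\det D\tau)^{d+1}$, which is $1+O(t)$ and is bounded away from zero. Put $\tilde\varphi=\rho^{1/q}\,\varphi\circ\Psi$. A change of variables gives

$$E_*[(Z'-Z)\mathbf 1_H]=\int_{\mathcal D}\Phi(\Gamma(w))\,(\tilde\varphi^q-\varphi^q)\,dw . \tag{17}$$

Consider the subset of $\mathcal D$ where $\varphi$ or $\tilde\varphi$ is nonzero. By (13), its volume is at most $C\lambda^{-1}\min(1,t/s_l^2)^d$. On this set $\|S\|\le C$, so $\Psi$ changes $y$ by $O(t^2)$ and $S$ by $O(t)$. By (12), it then changes $M$ by $O(t/s)$ and $a$ by $O((t^2+ts)/s^2)=O(t/s)$. Since $\psi$ is bounded and Lipschitz, $|\tilde\varphi-\varphi|\le C\lambda^{1/q}t/s$. Therefore

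$$\int_{\mathcal D}|\tilde\varphi-\varphi|^q\,dw\le C(t/s_l)^q\min(1,t/s_l^2)^d .$$

Finally, $|\tilde\varphi^q-\varphi^q|\le q|\tilde\varphi-\varphi|(\tilde\varphi^q+\varphi^q)^{1/p}$. Hölder's inequality thus bounds the norm of (17) by

$$C\big(E_*[(|Z|^p+|Z'|^p)\mathbf 1_H]\big)^{1/p}\,\big((t/s_l)^q\min(1,t/s_l^2)^d\big)^{1/q}.$$

Integrate over the disjoint events $\{L_{n-1}=l\}$, sum over $l$, and apply Hölder's inequality again. This gives (16). ∎

**Necessity in Theorem 1.** By Lemma 5,

$$P(H)\le C\varepsilon^{-d}t^{d/2^{n-1}}, \tag{18}$$

which tends to zero as $j\to\infty$. So Lemma 6 applies for all large $j$.

If $n=1$, then $\sigma_0$ is constant and $\Delta=O(t^{q+d})$ for fixed $\varepsilon$. The lower bound in Lemma 6 is then at least a positive multiple of $t^{1-d/q}$.

If $n\ge2$, put $\gamma=d/2^{n-2}$ and suppose that $\gamma>q$. Lemma 5 and (14) give

$$\Delta\le t^{q/2}\,E\min\Big\{\Big(\frac{\sqrt t}{\sigma_{n-1}}\Big)^{q},\Big(\frac{\sqrt t}{\sigma_{n-1}}\Big)^{q+2d}\Big\}\le C\varepsilon^{-d}t^{(q+\gamma)/2}.$$

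Consequently, whenever Lemma 6 applies,

$$\|(Y-x_\infty)\mathbf 1_H\|_p\ge c\,\varepsilon^{d/q}\,t^{(3-\gamma/q)/2}. \tag{19}$$

Now assume $d/q\ge\kappa_n$, which for $n\ge2$ means $\gamma\ge3q$. In both cases $\|(Y-x_\infty)\mathbf 1_H\|_p$ stays bounded away from zero while $P(H)\to0$. Hence $E|Y|^p=\infty$. This includes the case of equality, $d/q=\kappa_n$.

It remains to pass from the random $h$ to a single $h$. Fix any $\xi_1,\dots,\xi_{l_0}$ in the support of $\psi$, and replace $L_i$ by $\max(L_i,l_0)$. The arguments above apply for $j\ge l_0+2$, with $s_{l_0}^2$ in place of $\varepsilon$ in the estimates. So after any initial segment has been fixed, we still have $L_n<\infty$ almost surely and $E|Y|^p=\infty$.

Let $v_l$ be the expectation, over the seed alone, of

$$|Y|^p\,\mathbf 1(U_1,\dots,U_n\notin\Omega_{l+1}).$$

It depends only on $\xi_1,\dots,\xi_l$, and it increases with $l$. By monotone convergence, every initial segment can be extended to one for which $v_l$ is as large as we please. Repeating this produces an infinite sequence with $\sup_lv_l=\infty$. The corresponding $h\in\mathcal H_\varepsilon$ has $E|Y|^p=\infty$.

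If $d>\kappa_n$, this conclusion holds for all large $p$, so $Y$ cannot be bounded for every $h$. The proof of Theorem 1 is complete. ∎

**Proof of Theorem 2(b).** Take $p=q=2$, and let $t$ be the largest $s_j$ not exceeding $c_1\varepsilon^{2^{n-1}}$. By (18), Lemma 6 applies if the constant $c_1$ is small enough.

If $d>2^{n-1}$, then $\gamma>2$, and (19) gives $e(Y)\ge c\,\varepsilon^{\kappa_n}$.

If $d<2^{n-1}$, then $\gamma<2$. Using (14) with $\theta=0$ and $\theta'=2$, we get

$$\Delta\le E\min(1,t/\sigma_{n-1})^2\le C\varepsilon^{-d}t^\gamma\le C\varepsilon^d .$$

Lemma 6 then gives $e(Y)\ge c\,\varepsilon^{2^n-d/2}$. ∎

## 4. Examples

**Example 1. A scalar equation.** In one dimension the last step can be simplified. Suppose $h$ is increasing and $C^1$ on an interval $[z-T,z+T]$ containing the root. Let $U$ be uniform on this interval and let $A$ be any number. Integration by parts on each side of the root shows that

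$$Y=U-Ah(U)+\big(1-Ah'(U)\big)\big(U-z-T\operatorname{sgn}h(U)\big)$$

is unbiased. Moreover $|Y-x_\infty|\le2T\max|1-Ah'|$.

For McLeish's equation $h(x)=x^3-1$, one Newton step from $1.1$ suggests $z=1.0088$ and $A=1/3.63$. The interval with $T=0.01$ contains the root. A second evaluation then gives an estimate whose mean is exactly 1 and whose error is always below $0.004$.

**Example 2. Systems of equations.** Table 1 lists the dimensions allowed by Theorem 1. The fourth moment is included because it decides whether the usual variance estimate from independent replications has finite variance itself.

| $n$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| finite variance | 1 | 5 | 11 | 23 | 47 | 1535 |
| finite fourth moment | 1 | 3 | 7 | 15 | 31 | 1023 |
| bounded | 1 | 3 | 6 | 12 | 24 | 768 |

*Table 1: The largest $d$ for which an unbiased $n$-step estimator on $\mathcal H_\varepsilon$ can have the stated property.*

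**Example 3. The mean of a random minimizer.** Suppose we can simulate a random convex function and evaluate its gradient and Hessian exactly. Assume that the Hessian is 1-Lipschitz with eigenvalues in $[1/\Lambda,\Lambda]$, and that the minimizer has norm at most $\varepsilon$. Then the gradient belongs to $\mathcal H_\varepsilon$.

If $d<2\kappa_n$, applying Section 2 to each simulated function gives an unbiased estimate of the mean minimizer, with finite variance and exactly $n$ steps per replication. The maps in Section 3 need not be gradients, so we do not claim that this number of steps is necessary for minimization.

## 5. Conclusion

For the class $\mathcal H_\varepsilon$, a random starting value and a randomized last step remove the bias of Newton's method within a fixed number of evaluations. The number required for any given moment is determined exactly, and it grows like $\log_2d$. When $n\ge2$ and $2^{n-1}<d<3\cdot2^{n-1}$, the best order of convergence of an unbiased estimator is exactly three quarters of Newton's. For every $d\ge3$, this range includes the least number of steps permitting finite variance.

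We have not determined the best order when $d\le2^{n-1}$. We have also made no attempt to optimize the constants, and the estimator has not been tested numerically.
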